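# Nonlinear Maximum Set Estimators With Nearly Optimal Robustness

Claude

*Autonomous unpublished manuscript*

***Abstract*—A maximum parameter set (MPS) estimator for the model $\mathbf y=\mathbf{Hx}+\mathbf w$ keeps the mean-squared error (MSE) below a prescribed level on as large a parameter set as possible. Ben-Haim and Eldar showed how to compute the best linear estimator of this kind. We assume Gaussian noise and remove the restriction to linear estimators. For convex parameter sets, we prove that MPS and minimax estimators still coincide. For ellipsoids $\mathbf x^*\mathbf{Tx}\le L^2$ in dimension $m$, we construct an estimator whose radius is at least $1-\delta$ times the largest radius attained by any estimator. If $\mathbf T$ commutes with the information matrix, the construction takes $O(m\log m)+2^{\mathrm{poly}(1/\delta)}$ operations after diagonalization. For arbitrary $\mathbf T$, it reduces to a dimension-free number of linear design problems, provided that the normalized noise covariance is bounded in a Schatten $p$-norm with $p<2$. Under the same conditions, we obtain estimators within a factor $1+\delta$ of the exact minimax MSE.**

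***Index Terms*—Approximation schemes, deterministic parameter estimation, minimax mean squared error, nonlinear estimation.**

## I. Introduction

Many estimation tasks amount to recovering a deterministic vector $\mathbf x$ from measurements $\mathbf y=\mathbf{Hx}+\mathbf w$. Often the designer knows how much error the system can tolerate, but not how large $\mathbf x$ may be. For this situation, Ben-Haim and Eldar [1] introduced the *maximum parameter set* (MPS) estimator, which meets the error requirement on the largest member of a nested family of sets. They proved that MPS and minimax estimators coincide whenever the minimax error is strictly increasing in the size of the set. For the mean-squared error (MSE), they verified this condition among *linear* estimators, and they computed the linear MPS estimator on ellipsoids by quasiconvex optimization.

Linear estimators on ellipsoids are well understood [2], [3], and under Gaussian noise they are not far from minimax. In the diagonal case, they are asymptotically minimax on regular ellipsoids [2], [4]. At every noise level, their worst-case MSE is within a factor $1.25$ of the optimum, as shown by Donoho, Liu, and MacGibbon [5]. Without diagonal structure, near-optimality holds up to a logarithmic factor [6], and up to a constant factor [7]. A constant-factor loss is unavoidable for linear estimators, even when $\mathbf x$ is a scalar [5].

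Closing this gap requires nonlinear estimators, which are usually computed by searching for a least favorable prior. Convergence guarantees have been given for the scalar problem [8], and for rotation-invariant problems on a ball, where the search is one-dimensional [9]. On a general ellipsoid, a direct search takes time exponential in the dimension. We know of no earlier method that comes arbitrarily close to the optimum in polynomial time for all diagonal problems.

We provide such a method for Gaussian noise. Section II recalls a scalar example in which linearity costs a factor of nearly $\pi$ in radius. In Section III, we extend the equivalence of [1, Th. 3] to all estimators on convex sets, with a quantitative form for ellipsoids. Section IV contains the main result, a counterpart of [1, Th. 1] in which *every* estimator competes. It attains a fraction $1-\delta$ of the optimal radius, and it replaces the constant factors above by $1+\delta$. For fixed $\delta$, the cost is nearly linear in the dimension in the diagonal case. Arbitrary ellipsoids are covered under a spectral condition on the noise. Section V specializes the result to channel estimation, and Section VI discusses its limitations.

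Boldface lowercase and uppercase letters denote vectors and matrices. We write $\mathbf P^*$ for the transpose, $\|\mathbf P\|$ for the spectral norm, and $\|\mathbf P\|_p$ for the Schatten norm, i.e., the $\ell_p$ norm of the singular values. The semidefinite order is $\succeq$, and $t_+=\max(t,0)$. All constants implied by $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

## II. Nonlinear MPS Estimation: A Motivating Special Case

Our measurement model is

$$\mathbf y=\mathbf{Hx}+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\mathbf{C_w}), \tag{1}$$

where $\mathbf x\in\mathbb R^m$, $\mathbf H$ has full column rank, and $\mathbf{C_w}\succ0$. A complex model with circular noise is covered by separating real and imaginary parts. Let $\mathbf Q=\mathbf H^*\mathbf C_{\mathbf w}^{-1}\mathbf H$ be the information matrix. The least-squares estimator $\hat{\mathbf x}_{\rm LS}\sim\mathcal N(\mathbf x,\mathbf Q^{-1})$ is a sufficient statistic, and its MSE is $\epsilon_0=\mathrm{Tr}(\mathbf Q^{-1})$.

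Suppose first that $m=1$ and $\mathbf Q=1$, and that the MSE may not exceed $\epsilon_m<1$ on the interval $|x|\le L$. By [1, Th. 4], linear estimators reach the radius $\sqrt{\epsilon_m/(1-\epsilon_m)}$. Among all estimators, the minimax MSE is $1-\pi^2/L^2+o(L^{-2})$ as $L\to\infty$ [10]. Hence, as $\epsilon_m\to1$, nonlinear estimators reach a radius asymptotic to $\pi/\sqrt{1-\epsilon_m}$, which is $\pi$ times larger.

In the same limit, the ratio of the linear to the nonlinear minimax MSE tends to one. A nearly minimax estimator can therefore be far from optimal in the MPS sense. To approximate the optimal radius, we must control errors on the scale of the *slope* of the minimax MSE. The next section identifies this scale.

## III. General Form of Nonlinear MPS Estimators

### A. Definitions

An estimator may be any measurable function of the data and of auxiliary random numbers. The MSE averages over both. Averaging the estimator itself over the auxiliary numbers gives a nonrandomized estimator with no larger MSE.

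*Definition 1:* A *convex class* of parameter sets has the form $\mathcal U_L=L\,\mathcal U$, where $\mathcal U\neq\{\mathbf 0\}$ is compact and convex and contains $\mathbf 0$. The class is *ellipsoidal* if $\mathcal U_L=\{\mathbf x:\mathbf x^*\mathbf{Tx}\le L^2\}$ with $\mathbf T\succ0$.

*Definition 2 ([1]):* Given a maximum error $\epsilon_m$, the *robustness* of an estimator is

$$\hat L(\hat{\mathbf x})=\sup\{L:\ E\|\hat{\mathbf x}-\mathbf x\|^2\le\epsilon_m\ \text{ for all }\mathbf x\in\mathcal U_L\}. \tag{2}$$

An *MPS estimator* maximizes (2). We denote the largest robustness by $L_{\rm opt}$ among all estimators, and by $L_{\rm lin}$ among linear ones. The minimax MSE over $\mathcal U_L$ among all estimators is denoted by $e(L)$.

*Definition 3:* In the *canonical model* $(\mathbf B,\mathbf D)$, one observes $\mathbf y\sim\mathcal N(\mathbf x,\mathbf D)$, with $\mathbf D\succ0$, and estimates $\mathbf{Bx}$ under squared Euclidean error. Unless stated otherwise, the parameter sets are the balls $\|\mathbf x\|\le L$.

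By sufficiency and a change of variables, the ellipsoidal problem is the canonical model with

$$\mathbf B=\mathbf T^{-1/2},\qquad \mathbf D=\mathbf T^{1/2}\mathbf Q^{-1}\mathbf T^{1/2}. \tag{3}$$

We will use the classical minimax theorem [11]: on a compact parameter set, some prior has Bayes risk equal to the minimax MSE, and its posterior mean is minimax. In particular, the minimax estimator is bounded and is unique up to null sets.

The Bayes risk of the prior $\mathcal N(\mathbf 0,\mathbf V)$ in a canonical model is

$$F(\mathbf V)=\mathrm{Tr}\big(\mathbf B[\mathbf D-\mathbf D(\mathbf V+\mathbf D)^{-1}\mathbf D]\mathbf B^*\big), \tag{4}$$

which is concave and nondecreasing in $\mathbf V$. Let

$$\ell(s)=\max\{F(\mathbf V):\mathbf V\succeq0,\ \mathrm{Tr}(\mathbf V)\le s\}, \tag{5}$$

let $\mathbf V(s)$ be a maximizer, and put

$$\mathbf M(s)=\mathbf{BD}(\mathbf V(s)+\mathbf D)^{-1},\quad \mathbf G(s)=\mathbf B-\mathbf M(s),\quad \lambda(s)=\|\mathbf M(s)\|^2. \tag{6}$$

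Problem (5) is the semidefinite dual of linear minimax estimation, and $\ell(L^2)$ is the linear minimax MSE [6, Lemma 2.2]. We call one solution of (5), or of the linear MPS problem [1, Th. 1], a *linear design*. If $\mathbf B=\mathrm{diag}(b_i)\succ0$ and $\mathbf D=\mathrm{diag}(\sigma_i^2)$, then

$$\mathbf V(s)=\mathrm{diag}\big(\sigma_i^2(b_i/\alpha-1)_+\big),$$

where $\alpha$ makes the trace equal to $s$ [2]. In this case, a linear design takes $O(m)$ operations once the $b_i$ are sorted; for the MPS problem, see [1, Th. 4].

### B. Minimax and MPS Estimators

*Theorem 1:* Consider the Gaussian model (1) with a convex class of parameter sets.

a) The function $e(L)$ is continuous and strictly increasing for $L>0$, and $e(cL)\le c^2e(L)$ for $c\ge1$. An estimator is an MPS estimator for $\epsilon_m=e(L)$ exactly when it is minimax over $\mathcal U_L$.

b) If the class is ellipsoidal, then $\ell(L^2/\pi^2)\le e(L)\le\ell(L^2)$, and for $0<\delta\le1$,

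$$e((1+\delta)L)\ge e(L)+\frac{\delta^2}{4\pi^2}\,L^2\lambda(L^2). \tag{7}$$

The first lower bound in b) is a version of the van Trees bound [12], and serves only to bracket $L_{\rm opt}$. Inequality (7) is the slope estimate that we need. The proof uses two lemmas.

*Lemma 1:* In any canonical model, the MSE of $\mathbf G(s)\mathbf y$ is at most $\ell(s)+\lambda(s)(\|\mathbf x\|^2-s)$. Moreover,

$$s\lambda(s)\le\ell(s),\qquad \ell(2s)-\ell(s)\ge s\lambda(s)/2,$$

and $s^2\lambda(s)$ is nondecreasing in $s$.

*Proof:* Write $\mathbf V=\mathbf V(s)$ and $\mathbf M=\mathbf M(s)$. The gradient of $F$ at $\mathbf V$ is $\mathbf M^*\mathbf M$, so optimality gives $\mathrm{Tr}(\mathbf{MVM}^*)=s\lambda(s)$. The estimator $\mathbf G(s)\mathbf y$ is Bayes for $\mathcal N(\mathbf 0,\mathbf V)$ and has bias $-\mathbf{Mx}$. Its variance is therefore $\ell(s)-s\lambda(s)$, which proves the first two claims.

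The eigenvalues $a$ of $(\mathbf V+\mathbf D)^{-1/2}\mathbf V(\mathbf V+\mathbf D)^{-1/2}$ lie in $[0,1)$. For every $t>0$, they satisfy

$$1-\frac1{1+(t-1)a}\ge\Big(1-\frac1t\Big)a.$$

Hence $F(t\mathbf V)-F(\mathbf V)\ge(1-1/t)\,\mathrm{Tr}(\mathbf{MVM}^*)$. Taking $t=s'/s$ yields

$$\ell(s')-\ell(s)\ge s^2\lambda(s)\Big(\frac1s-\frac1{s'}\Big). \tag{8}$$

The choice $s'=2s$ gives the third claim. Adding (8) to the same inequality with $s$ and $s'$ exchanged gives the fourth. ■

*Lemma 2:* Let $\mathbf x$ have a compactly supported prior. Let $\boldsymbol\xi$ be independent of $\mathbf x$, with independent entries of density $\pi^{-1}\cos^2(\xi/2)$ on $[-\pi,\pi]$. There is a matrix $\mathbf V\succeq0$, equal to zero for a point mass, such that the prior has Bayes risk $F(\mathbf V)$ and, for every matrix $\mathbf U$, the law of $\mathbf x+\mathbf U\boldsymbol\xi$ has Bayes risk at least $F(\mathbf V+\mathbf{UU}^*)$.

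*Proof:* Let $\boldsymbol\psi$ be the gradient of the logarithm of the marginal density of $\mathbf y$, and let $\mathbf J=E\{\boldsymbol\psi\boldsymbol\psi^*\}\succ0$. By Brown's identity [13], the posterior mean is $\mathbf y+\mathbf D\boldsymbol\psi(\mathbf y)$ and has error covariance $\mathbf D-\mathbf{DJD}$. Thus $\mathbf V=\mathbf J^{-1}-\mathbf D\succeq0$, and the Bayes risk is $F(\mathbf V)$.

We now follow the usual proof of Stam's inequality [14]. Define $\boldsymbol\psi'$ and $\mathbf J'$ in the same way for $\mathbf y'=\mathbf y+\mathbf U\boldsymbol\xi$. The score $\boldsymbol\psi_0$ of $\boldsymbol\xi$ has identity covariance. Differentiating the convolution and integrating by parts gives

$$\boldsymbol\psi'=E\{\boldsymbol\psi\mid\mathbf y'\},\qquad \mathbf U^*\boldsymbol\psi'=E\{\boldsymbol\psi_0\mid\mathbf y'\}.$$

Put $\mathbf A=\mathbf J^{-1}+\mathbf{UU}^*$. Then $\mathbf A\boldsymbol\psi'$ is a conditional expectation of $\mathbf J^{-1}\boldsymbol\psi+\mathbf U\boldsymbol\psi_0$, whose covariance is $\mathbf A$. Therefore $\mathbf{AJ}'\mathbf A\preceq\mathbf A$, that is, $\mathbf J'\preceq(\mathbf V+\mathbf{UU}^*+\mathbf D)^{-1}$. A second use of Brown's identity completes the proof. ■

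*Proof of Theorem 1:* For a), take $\mathbf B=\mathbf I$ and $\mathbf D=\mathbf Q^{-1}$, with parameter sets $\mathcal U_L$. Dividing $\mathbf y$ by $c$ and adding noise of covariance $(1-c^{-2})\mathbf D$ produces an observation of $\mathbf x/c$. Hence $e(L)\le e(cL)\le c^2e(L)$, which implies continuity.

For $L'>L$, convexity gives $\mathcal U_{L'}=\mathcal U_L+\mathcal U_{L'-L}$. The last set contains a segment $\{\mathbf c+\xi\mathbf u:|\xi|\le\pi\}$ with $\mathbf u\ne\mathbf 0$. Bayes risks are invariant under translation. Applying Lemma 2 to a least favorable prior on $\mathcal U_L$, we obtain

$$e(L')\ge F(\mathbf V+\mathbf{uu}^*)>F(\mathbf V)=e(L).$$

We conclude as in [1, Th. 2]. For $\epsilon_m=e(L)$, no estimator has robustness above $L$, and the minimax estimator attains $L$. Conversely, an estimator of robustness $L$ has MSE at most $e(L)$ at $t\mathbf x$, for all $\mathbf x\in\mathcal U_L$ and $0\le t<1$. By Fatou's lemma, the same holds at $\mathbf x$, so the estimator is minimax.

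For b), use the model (3). If $\mathbf W=\mathbf{UU}^*$ and $\mathbf U$ has orthogonal columns, then $\|\mathbf U\boldsymbol\xi\|^2\le\pi^2\mathrm{Tr}(\mathbf W)$. Lemma 2, with a point mass at zero and $\mathbf W=\mathbf V(L^2/\pi^2)$, gives $e(L)\ge\ell(L^2/\pi^2)$. Lemma 1 gives $e(L)\le\ell(L^2)$.

Finally, start from a least favorable prior for radius $L$, and take $\mathbf W=t\mathbf V(2L^2)$ with $t=\delta^2/(2\pi^2)$. The perturbation has norm at most $\delta L$. By concavity and monotonicity of $F$,

$$e((1+\delta)L)\ge(1-t)F(\mathbf V)+tF\big(\mathbf V+\mathbf V(2L^2)\big)\ge e(L)+t\big(\ell(2L^2)-\ell(L^2)\big).$$

Lemma 1 now yields (7). ■

Since $\ell$ increases from $0$ to $\epsilon_0$, every ellipsoidal problem with $0<\epsilon_m<\epsilon_0$ satisfies

$$e(L_{\rm opt})=\epsilon_m,\qquad L_{\rm lin}\le L_{\rm opt}\le\pi L_{\rm lin}. \tag{9}$$

## IV. Estimators for Ellipsoidal Parameter Sets

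We count exact real operations. An arithmetic step, a comparison, an elementary function, or a Gaussian draw has unit cost, and an eigendecomposition costs $O(m^3)$.

*Theorem 2:* Consider the Gaussian model (1) with ellipsoidal parameter sets, and let $0<\delta<1$. Given $\epsilon_m\in(0,\epsilon_0)$, one can construct an estimator satisfying

$$\hat L(\hat{\mathbf x})\ge(1-\delta)L_{\rm opt}. \tag{10}$$

Given $L>0$, one can construct an estimator satisfying

$$\sup_{\mathbf x\in\mathcal U_L}E\|\hat{\mathbf x}-\mathbf x\|^2\le(1+\delta)\,e(L). \tag{11}$$

The cost of constructing either estimator and applying it to $\hat{\mathbf x}_{\rm LS}$ is bounded as follows.

a) Suppose that $\mathbf T$ and $\mathbf Q$ commute, and that the problem is expressed in a common eigenbasis. Then $O(m\log m)+2^{\mathrm{poly}(1/\delta)}$ operations suffice, for all eigenvalues and all values of $\epsilon_m$ or $L$.

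b) Let $\mathbf T\succ0$ be arbitrary. Suppose that

$$\|\mathbf T^{1/2}\mathbf Q^{-1}\mathbf T^{1/2}\|_p\le\tau L^2 \tag{12}$$

for some $1\le p<2$ and $\tau\ge1$, where $L=L_{\rm lin}$ in the case of (10). Then $f$ linear designs of dimension at most $m$ and $fm^3$ further operations suffice, where $f$ depends only on $\delta$, $p$, and $\tau$.

For $p=1$, condition (12) says that the $\mathbf T$-weighted MSE of $\hat{\mathbf x}_{\rm LS}$ is at most $\tau L^2$.

The proof occupies the rest of this section. We first remove a fixed part of the MSE, so that the remainder is comparable, up to powers of $\delta$, to the slope in (7). We then reduce the remaining problem to one of bounded dimension. Throughout, we may assume that $\delta$ is below a small absolute constant and that $1/\delta$ is an integer.

### A. Normalizing the Error

Scale the model (3) so that the radius of interest is $1$. Put $\mathbf V=\mathbf V(\delta^3)$ and $\mathbf M=\mathbf M(\delta^3)$. Multiplying $\mathbf B$ by a constant rescales all errors equally, so we may assume that

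$$\|\mathbf M\|^2=\lambda(\delta^3)=1. \tag{13}$$

We call $(\mathbf M,\mathbf D+\mathbf V)$ the *normalized model*, and denote its minimax MSE by $\tilde e$. Let

$$\Delta=\mathrm{Tr}(\mathbf{BDB}^*)-\mathrm{Tr}\big(\mathbf M(\mathbf D+\mathbf V)\mathbf M^*\big).$$

*Lemma 3:* Every estimator for the normalized model yields an estimator for $(\mathbf B,\mathbf D)$ whose MSE is larger by exactly $\Delta$ at every $\mathbf x$. Conversely, for $0<\rho\le2$,

$$\tilde e(\rho)+\Delta\le e(\rho+\delta)+O(\delta^9). \tag{14}$$

*Proof:* Write $\mathbf y=\mathbf x+\mathbf w$. Draw $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf V)$ independently, and put

$$\tilde{\mathbf y}=\mathbf y+\mathbf g,\qquad \mathbf r=\mathbf{Bw}-\mathbf M(\mathbf w+\mathbf g).$$

Since $\mathbf{BD}=\mathbf M(\mathbf D+\mathbf V)$, the vector $\mathbf r$ is independent of $\tilde{\mathbf y}$, and $E\|\mathbf r\|^2=\Delta$. If $\mathbf t(\tilde{\mathbf y})$ estimates $\mathbf{Mx}$, then

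$$\mathbf{By}-\mathbf M\tilde{\mathbf y}+\mathbf t(\tilde{\mathbf y}) \tag{15}$$

estimates $\mathbf{Bx}$ with error $\mathbf r+(\mathbf t-\mathbf{Mx})$. This proves the first claim.

For the converse, let $\mathbf t_0$ be minimax for $(\mathbf B,\mathbf D)$ at radius $\rho+\delta$. Define $\mathbf t(\tilde{\mathbf y})=\mathbf t_0(\tilde{\mathbf y})-(\mathbf B-\mathbf M)\tilde{\mathbf y}$. Fix $\|\mathbf x\|\le\rho$ and let $\mathbf f=\mathbf t-\mathbf{Mx}$, so that

$$\mathbf f+\mathbf r=\mathbf t_0(\tilde{\mathbf y})-\mathbf B(\mathbf x+\mathbf g).$$

Choose a smooth radial function $\chi(\mathbf g)\in[0,1]$ that equals $1$ for $\|\mathbf g\|\le\delta/2$ and $0$ for $\|\mathbf g\|\ge\delta$. We may take its gradient and Hessian to have norms $O(1/\delta)$ and $O(1/\delta^2)$. Conditioning on $\mathbf g$ gives

$$E\{\chi^2\|\mathbf f+\mathbf r\|^2\}\le c\,e(\rho+\delta),\qquad c=E\{\chi^2\}. \tag{16}$$

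Because $\mathrm{Tr}(\mathbf V)\le\delta^3$, we have $E\exp(\|\mathbf g\|^2/(4\delta^3))\le\sqrt2$. Hence

$$\omega:=\Pr(\|\mathbf g\|>\delta/2)\le\sqrt2\exp\big(-1/(16\delta)\big),$$

and $c\in[1/2,1]$.

Given $\tilde{\mathbf y}$, the vector $\mathbf f$ is fixed, $\mathbf r$ is centered, and the cross-covariance of $\mathbf r$ and $\mathbf g$ is $-\mathbf{MV}$. Gaussian integration by parts therefore gives

$$E\{\chi^2\mathbf f^*\mathbf r\}=-2E\{\chi\,\mathbf f^*\mathbf{MV}\nabla\chi\},$$

$$E\{\chi^2\|\mathbf r\|^2\}=c\Delta+E\,\mathrm{Tr}\big(\mathbf{MV}\,\nabla^2(\chi^2)\,\mathbf{VM}^*\big).$$

The Frobenius norm of $\mathbf{MV}$ is at most $\delta^3$, and the derivatives of $\chi$ vanish for $\|\mathbf g\|\le\delta/2$. With $a^2=E\{\chi^2\|\mathbf f\|^2\}$, inequality (16) thus implies

$$a^2-O(\sqrt\omega)\,a-O(\omega)\le c\,\big(e(\rho+\delta)-\Delta\big). \tag{17}$$

Project $\mathbf t$ onto the ball of radius $\rho$, which contains $\mathbf{Mx}$. The resulting MSE $R$ satisfies $R\le\min(16,\,a^2+16\omega)$. Treating $a\le5$ and $a>5$ separately, we see that the left side of (17) is at least $R-O(\sqrt\omega)$. Dividing by $c$ gives $R\le e(\rho+\delta)-\Delta+O(\sqrt\omega)$, uniformly in $\mathbf x$. This proves (14). ■

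### B. Reduction to Bounded Dimension

Put $\gamma=\delta^9$, $\eta=\gamma^{16}$, and $K=\gamma^{-36}$. In this subsection, $\mathbf D$ and $e$ refer to a model of the following type.

*Definition 4:* A canonical model $(\mathbf M,\mathbf D)$, with $\|\mathbf M\|\le1$ and $\mathbf D=\mathrm{diag}(\sigma_i^2)$, is *split*, of size $d\ge1/\gamma$, if its indices are partitioned into parts $S,I_0,I_1,\dots,I_N$, with $N\le1/\gamma$, that have the following properties. The subscripts $S$ and $k$ denote restriction to a part, and $S$ and $I_0$ may be empty.

1) Columns of $\mathbf M$ belonging to different parts are orthogonal.
2) We have $|S|\le d$, and $\sigma_i^2\ge1/d$ on $S$.
3) We have $\sigma_i^2\le\eta$ on $I_0$, and $2\sum_{I_0}\sigma_i^4\le\gamma^4$.
4) For $k\ge1$, the eigenvalues of $\mathbf M_k^*\mathbf M_k$ lie in $[\beta_k-\gamma,\beta_k]$ for some $\beta_k\in[\gamma,1]$.
5) Each $I_k$ with $k\ge1$ is of one of two kinds. It is *diffuse* if $\sigma_i^2\le\eta$ on $I_k$ and $2\sum_{I_k}\sigma_i^4\ge\gamma^6$. It is *crowded* if at least $K$ of its indices have $\sigma_i^2>\eta$.

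The parts $I_k$ may have any dimension. Their measurements cannot simply be ignored when estimating $\mathbf x_S$, because energy detected in $I_k$ limits the energy left for $S$. The next lemma shows that one energy statistic per part is enough.

*Lemma 4:* In a split model, one can compute an estimator $\mathbf t$ and a number $\bar e$ such that

$$\sup_{\|\mathbf x\|\le1}E\|\mathbf t-\mathbf{Mx}\|^2\le\bar e\le e(1+\gamma)+O(\gamma). \tag{18}$$

This requires $1/\gamma$ linear designs, together with their matrices (6), and $O(m)+2^{\mathrm{poly}(d)}$ further operations.

*Proof:* Let $\varphi$ be the function (5) for the part $I_0$. It is concave and nondecreasing, and $0\le\varphi(s)\le s$. Hence it is $1$-Lipschitz. Call an index $k$ *observed* if $k=0$ or $I_k$ is diffuse. Put $s_0^2=\gamma^4$, and $s_k^2=2\sum_{I_k}\sigma_i^4$ for diffuse parts.

*Step 1: The core problem.* Its parameter $\theta=(\mathbf u,q_0,\dots,q_N)$ ranges over

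$$\Theta=\Big\{\theta:\ \mathbf u\in\mathbb R^{S},\ q_k\ge0,\ \|\mathbf u\|^2+\sum_kq_k\le1\Big\}.$$

The data are $\mathbf y_S\sim\mathcal N(\mathbf u,\mathbf D_S)$ and, for each observed $k$, $z_k\sim\mathcal N(q_k,s_k^2)$, all independent. A rule $\mathbf h$ with values in the unit ball has risk

$$R(\mathbf h,\theta)=E\|\mathbf M_S(\mathbf h-\mathbf u)\|^2+\varphi(q_0)+\sum_{k\ge1}\beta_kq_k, \tag{19}$$

which lies in $[0,5]$.

For a prior $\Pi$ on $\Theta$, let $\mathbf h_\Pi$ be the posterior mean of $\mathbf u$, and let $r(\Pi)$ be its Bayes risk. The derivative of $\mathbf h_\Pi$ in $z_k$ is the posterior covariance of $\mathbf u$ and $q_k$, divided by $s_k^2$. Its norm is therefore at most $\gamma^{-6}$. It follows that, for any posterior mean or average of posterior means $\mathbf h$,

$$\|\mathbf M_S(\mathbf h-\mathbf u)\|^2\ \text{ is $4\gamma^{-6}$-Lipschitz in each }z_k. \tag{20}$$

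In the same way, this loss is $\mathrm{poly}(d)$-Lipschitz in $\mathbf y_S$.

The core has dimension at most $2d+1$, and all its noise variances are at least $d^{-6}$. By the total variation bound for Gaussian shifts, every risk function (19) is $\mathrm{poly}(d)$-Lipschitz in $\theta$. A grid $\Theta'\subset\Theta$ of $2^{\mathrm{poly}(d)}$ points thus determines every maximum risk to within $\gamma$. Likewise, quadrature with $2^{\mathrm{poly}(d)}$ nodes evaluates $R(\mathbf h_\Pi,\theta)$ to within $O(\gamma)$. For this purpose, $\varphi$ is needed only at multiples of $\gamma$.

We solve the core by multiplicative weights [15], following the online-learning approach of [8], [9]. Start with $\Pi_1$ uniform on $\Theta'$. Let $R_j$ be the computed risk of $\mathbf h_{\Pi_j}$, and set $\Pi_{j+1}\propto\Pi_j\exp(\gamma R_j)$. After $n=\lceil\gamma^{-2}\ln|\Theta'|\rceil$ rounds, the standard regret bound reads

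$$\max_{\theta\in\Theta'}\frac1n\sum_{j=1}^nR_j(\theta)\le v+O(\gamma),\qquad v:=\frac1n\sum_{j=1}^nE_{\Pi_j}\{R_j\}.$$

Let $\bar{\mathbf h}$ be the average of the $\mathbf h_{\Pi_j}$. The loss is convex and each $\mathbf h_{\Pi_j}$ is Bayes, so

$$\sup_\Theta R(\bar{\mathbf h},\theta)\le v+O(\gamma),\qquad v\le\sup_\Pi r(\Pi)+O(\gamma). \tag{21}$$

*Step 2: From the core to an estimator.* For each observed $k$, let $\hat q_k=\sum_{I_k}(y_i^2-\sigma_i^2)$. To $\hat q_0$, add independent centered Gaussian noise of variance $\gamma^4-2\sum_{I_0}\sigma_i^4$.

Let $W$ denote the Wasserstein distance, i.e., the least mean absolute difference over all couplings. For independent centered variables $X_i$ of total variance $s^2$, the mean central limit theorem [16, Ch. 4] states that

$$W\Big(\sum_iX_i,\ \mathcal N(0,s^2)\Big)=O\Big(s^{-2}\sum_iE|X_i|^3\Big).$$

Apply this to $X_i=w_i^2-\sigma_i^2$, and bound the cross term $2\mathbf x_k^*\mathbf w_k$ in mean by its standard deviation. For every fixed $\mathbf x$, we obtain

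$$W\big(\hat q_k,\ \mathcal N(\|\mathbf x_k\|^2,s_k^2)\big)\le2\sqrt\eta\,\|\mathbf x_k\|+O(\eta). \tag{22}$$

Let $\hat s$ be the point of $\{\gamma,2\gamma,\dots,1\}$ nearest to $\hat q_0$, and let $\mathbf G(s)$ be the matrix (6) for the part $I_0$. Our estimator is

$$\mathbf t=\mathbf M_S\,\bar{\mathbf h}\big(\mathbf y_S,(\hat q_k)\big)+\mathbf G(\hat s)\,\mathbf y_0. \tag{23}$$

Fix $\|\mathbf x\|\le1$, and let $\mathbf u=\mathbf x_S$ and $q_k=\|\mathbf x_k\|^2$. The range of $\mathbf G(s)$ lies in that of $\mathbf M_0$, so the MSE of (23) is a sum over the parts.

A part $I_k$ with $k\ge1$ contributes at most $\beta_kq_k$. The statistics $\mathbf y_S$ and $\hat q_k$ are independent. By (20) and (22), the contribution of $S$ therefore differs from the first term of $R(\bar{\mathbf h},\theta)$ by at most

$$(N+1)\cdot4\gamma^{-6}\cdot O(\gamma^8)=O(\gamma).$$

For $I_0$, let $\zeta_s=\|\mathbf G(s)\mathbf y_0-\mathbf M_0\mathbf x_0\|$. Lemma 1 and $\varphi(s)\le s$ give $\lambda(s)\le1$ for this part. Hence $\|\mathbf G(s)\|\le2$ and

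$$E\{\zeta_s^2\}\le\varphi(q_0)+2|s-q_0|.$$

Each $\zeta_s$ is a $2\sqrt\eta$-Lipschitz function of the standardized noise. By the Gaussian Poincaré inequality, its variance is at most $4\eta$. Now

$$\zeta_{\hat s}\le\big(\varphi(q_0)+2|\hat s-q_0|\big)^{1/2}+\max_s|\zeta_s-E\zeta_s|.$$

The last term has second moment at most $4\eta/\gamma$, and $E|\hat s-q_0|=O(\gamma)$ by (22). Thus $E\{\zeta_{\hat s}^2\}\le\varphi(q_0)+O(\gamma)$.

Altogether, the MSE of (23) is at most $R(\bar{\mathbf h},\theta)+O(\gamma)$. By (21), the first inequality of (18) holds with $\bar e=v+C\gamma$, for an absolute constant $C$.

*Step 3: From the core to a prior.* It remains to prove that every prior $\Pi$ on $\Theta$ satisfies

$$r(\Pi)\le e(1+\gamma)+O(\gamma). \tag{24}$$

Draw $\theta\sim\Pi$ and $z_0\sim\mathcal N(q_0,\gamma^4)$. Set $\mathbf x_S=\mathbf u$, and draw the other parts independently given $(\theta,z_0)$, as specified below. By orthogonality, the Bayes risk for $\mathbf{Mx}$ is a sum over the parts. To bound the term of a part $I_k$ from below, we reveal $(\theta,z_0)$ to the estimator.

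*The part $I_0$.* Let $\bar q$ be the largest multiple of $\gamma$ in $[0,1]$ that does not exceed $(z_0)_+$. Let $\mathbf V$ attain $\varphi(\bar q)$, and draw $\mathbf x_0\sim\mathcal N(\mathbf 0,\mathbf V')$, where

$$\mathbf V'=\mathbf V(\mathbf I+\mathbf V/\sqrt\eta)^{-1}.$$

Then $\mathrm{Tr}(\mathbf V')\le\bar q$ and $\mathbf V'\preceq\sqrt\eta\,\mathbf I$. Since $\mathbf D_0\preceq\eta\mathbf I$, for invertible $\mathbf V$ we have

$$(\mathbf V')^{-1}+\mathbf D_0^{-1}\preceq(1+\sqrt\eta)(\mathbf V^{-1}+\mathbf D_0^{-1}).$$

Hence $F(\mathbf V')\ge\varphi(\bar q)/(1+\sqrt\eta)$, and by continuity this also holds for singular $\mathbf V$. As $E|\bar q-q_0|=O(\gamma)$, this part contributes at least $E\{\varphi(q_0)\}-O(\gamma)$.

*A diffuse part.* Put $t=2q_k/s_k^2$, so that $t\sigma_i^2\le2\gamma^{10}$. Draw independent coordinates

$$x_i\sim\mathcal N\Big(0,\ \frac{t\sigma_i^4}{1-t\sigma_i^2}\Big),\qquad i\in I_k. \tag{25}$$

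The posterior variances are $t\sigma_i^4$, and they sum to $q_k$. The contribution is therefore at least $(\beta_k-\gamma)E\{q_k\}$.

Given $\theta$, the variance of $y_i$ is $(\sigma_i^{-2}-t)^{-1}$. The likelihood ratio of $\mathbf y_k$ with respect to pure noise consequently has the form

$$c_k(q_k)\exp(q_k\hat q_k/s_k^2), \tag{26}$$

with $c_k$ positive and continuous. Also, the variances in (25) are each $O(\gamma^{26})$ and sum to $q_k+O(\gamma^{10})$. Hence

$$E\big\{(\|\mathbf x_k\|^2-q_k)^2\,\big|\,\theta\big\}=O(\gamma^{20}). \tag{27}$$

*A crowded part.* Choose $K$ indices with $\sigma_i^2>\eta$. On these, let $x_i=\pm a$ with independent fair signs, where $a^2=q_k/K$. Set the remaining coordinates to zero. Then $\|\mathbf x_k\|^2=q_k$, and $a^2/\sigma_i^2\le\gamma^{20}$ on the chosen indices.

The posterior mean $a\tanh(ay_i/\sigma_i^2)$ has second moment at most $2\gamma^{20}a^2$. Thus the contribution is at least $(\beta_k-2\gamma)E\{q_k\}$. As in minimax detection theory [17], the signs hide the energy. Given $\theta$, the $\chi^2$ divergence of $\mathbf y_k$ from pure noise is

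$$\prod_i\cosh(a^2/\sigma_i^2)-1\le\exp(K\gamma^{40}/2)-1\le\gamma^4, \tag{28}$$

where the product runs over the chosen indices.

*The part $S$.* Here we reveal only $z_0$. Replace the measurements of all crowded parts by pure noise. By (28), the joint law of $\theta$ and the data changes by at most $N\gamma^2\le\gamma$ in total variation. Since the loss of a rule with values in the unit ball is at most $4$, the Bayes risk changes by $O(\gamma)$.

Given $z_0$, the vector $\mathbf y_0$ is independent of $\theta$ and the other data. By (26), the posterior mean of $\mathbf u$ is now a core rule $\mathbf h_{\Pi'}$, for a reweighted prior $\Pi'$, evaluated at $\mathbf y_S$, $z_0$, and the statistics $\hat q_k$ of the diffuse parts.

Given $\theta$, these statistics are independent. By (22) and (27), each $\hat q_k$ is within Wasserstein distance $O(\gamma^8)$ of the core observation $z_k$. By (20), applying $\mathbf h_{\Pi'}$ to the core data instead changes its mean loss by $O(\gamma)$. On the core data, it can do no better than $\mathbf h_\Pi$. The contribution of $S$ is therefore at least the average of the first term of $R(\mathbf h_\Pi,\theta)$, minus $O(\gamma)$.

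Summing the contributions and using $\sum_kq_k\le1$, we find that our prior on $\mathbf x$ has Bayes risk at least $r(\Pi)-O(\gamma)$.

Finally, we bound this Bayes risk from above. Given $(\theta,z_0)$, the variable $\|\mathbf x_0\|^2$ has mean at most $q_0+|z_0-q_0|$ and variance at most $2\sqrt\eta$. Together with (27), this shows that $X=(\|\mathbf x\|^2-1)_+$ satisfies $E\{X^2\}=O(\gamma^4)$.

Apply the minimax estimator for radius $1+\gamma$, whose norm is at most $1+\gamma$. If $\|\mathbf x\|>1+\gamma$, then $X>2\gamma$, and the loss is at most $4(1+X)\le3X^2/\gamma^2$. The Bayes risk is thus at most $e(1+\gamma)+O(\gamma^2)$. This proves (24) and the lemma. ■

### C. Commuting and General Weighting Matrices

*Lemma 5:* Consider the normalized model of Section IV-A.

a) If $\mathbf T$ and $\mathbf Q$ commute, the model is split, of size $\gamma^{-37}$.

b) If $\|\mathbf D+\mathbf V\|_p\le\kappa$, with $1\le p<2$ and $\kappa\ge1$, then (18) can be achieved with $\tilde e$ in place of $e$. This takes $\gamma^{-2}$ applications of Lemma 4, with sizes depending only on $\gamma$, $p$, and $\kappa$.

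*Proof:* Choose orthonormal coordinates in which $\mathbf D+\mathbf V=\mathrm{diag}(\sigma_i^2)$.

In case a), we use the common eigenbasis, in which $\mathbf M$ is diagonal as well. Group the indices into $1/\gamma$ bands according to

$$(k-1)\gamma<M_{ii}^2\le k\gamma.$$

A band with at least $K$ indices of variance above $\eta$ becomes a crowded part. In every other band, move those indices to $S$. The rest of the band becomes a diffuse part if $2\sum\sigma_i^4\ge\gamma^6$, and otherwise joins $I_0$. Then $|S|\le K/\gamma$ and $2\sum_{I_0}\sigma_i^4\le\gamma^5$, as required.

In case b), we discard one of many spectral layers, as in the shifting technique for approximation schemes [18]. Define the decreasing thresholds

$$\eta_0=\min\Big\{\eta,\ \Big(\frac{\gamma^4}{2\kappa^p}\Big)^{1/(2-p)}\Big\},\qquad \eta_{l+1}=\gamma^2(\eta_l/\kappa)^p.$$

For $0\le l<\gamma^{-2}$, let

$$S=\{i:\sigma_i^2>\eta_l\},\quad \Lambda_l=\{i:\eta_{l+1}<\sigma_i^2\le\eta_l\},\quad I_0=\{i:\sigma_i^2\le\eta_{l+1}\}.$$

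Then $|S|\le(\kappa/\eta_l)^p$ and $2\sum_{I_0}\sigma_i^4\le2\eta_0^{2-p}\kappa^p\le\gamma^4$.

Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf M_S$. Form *model $l$* by deleting $\Lambda_l$ and using the matrix $[\mathbf M_S,\ (\mathbf I-\mathbf P)\mathbf M_0]$. This model is split, with $N=0$ and size $(\kappa/\eta_l)^p$. The omitted term $\mathbf{PM}_0\mathbf x_0$ is estimated by $\mathbf{PM}_0\mathbf y_0$ with MSE at most

$$|S|\,\eta_{l+1}\le\gamma^2. \tag{29}$$

Any estimator for the normalized model can be used in model $l$: simulate pure noise on $\Lambda_l$, and subtract $\mathbf{PM}_0\mathbf y_0$ from the output. By (29) and $\tilde e(1+\gamma)\le4$, the minimax MSE of model $l$ at radius $1+\gamma$ is at most $\tilde e(1+\gamma)+O(\gamma)$. Lemma 4 thus provides an estimator $\mathbf t_l$ with a bound $\bar e_l\le\tilde e(1+\gamma)+O(\gamma)$.

For $\|\mathbf x\|\le1$, the estimator $\mathbf t_l+\mathbf{PM}_0\mathbf y_0$ of $\mathbf{Mx}$ has root MSE at most $\sqrt{\bar e_l}+\gamma+\|\mathbf x_{\Lambda_l}\|$. The layers are disjoint, so the average of $\|\mathbf x_{\Lambda_l}\|$ over $l$ is at most $\gamma$. The average of these estimators therefore satisfies (18), with $\bar e=(\max_l\sqrt{\bar e_l}+2\gamma)^2$. ■

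*Proof of Theorem 2:* Fix a radius $L$ and normalize as in Section IV-A. Lemmas 3–5 give an estimator of the form (15), and a computed bound $\bar e+\Delta$ on its MSE over the unit ball, such that

$$\bar e+\Delta\le\tilde e(1+\gamma)+\Delta+O(\gamma)\le e(1+2\delta)+O(\delta^9). \tag{30}$$

Put $\rho=1+2\delta\le2$. By (13) and the monotonicity of $s^2\lambda(s)$, we have $\rho^2\lambda(\rho^2)\ge\delta^6/4$. Since $(1+\delta)\rho\le1+4\delta$, inequality (7) gives

$$e(1+4\delta)\ge e(1+2\delta)+\frac{\delta^8}{16\pi^2}.$$

For small $\delta$, this increment exceeds the remainder in (30). In the original units, we have thus computed an estimator $\hat{\mathbf x}_L$ and a number $c_L$ with

$$\sup_{\mathbf x\in\mathcal U_L}E\|\hat{\mathbf x}_L-\mathbf x\|^2\le c_L\le e((1+4\delta)L). \tag{31}$$

By Theorem 1a), the right side is at most $(1+4\delta)^2e(L)$.

For the MPS problem, compute $c_L$ at the $O(1/\delta)$ radii $L=(1+4\delta)^jL_{\rm lin}\le\pi L_{\rm lin}$, with $j\ge-1$. Select the largest radius for which $c_L\le\epsilon_m$. By (9) and (31), every such radius not exceeding $L_{\rm opt}/(1+4\delta)$ passes this test, including the one with $j=-1$. The selected estimator therefore has robustness at least $L_{\rm opt}/(1+4\delta)^2$. Replacing $\delta$ by a constant fraction of itself gives (10) and (11).

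In case a), all matrices are diagonal and one sort serves all linear designs. The cost is

$$O(m\log m)+m\,\mathrm{poly}(1/\delta)+2^{\mathrm{poly}(1/\delta)}.$$

The middle term is absorbed by the first when $\log m$ exceeds its polynomial factor, and by the last otherwise.

In case b), condition (12) allows Lemma 5b) to be used with $\kappa=2\tau+1$ at every radius considered. The number and sizes of the core problems, and the number of linear designs and matrix operations, then depend only on $\delta$, $p$, and $\tau$. ■

## V. Application: Channel Estimation

In the channel estimation problem of [1, Sec. V], the parameter is the deviation of an impulse response from a nominal channel. The matrix $\mathbf H$ is built from a training sequence, and the parameter sets are spheres. The linear MPS estimate of the deviation is $(\epsilon_m/\epsilon_0)\hat{\mathbf x}_{\rm LS}$.

Here $\mathbf T=\mathbf I$ commutes with every $\mathbf Q$. Under Gaussian noise, Theorem 2a) therefore applies to every channel length and every training sequence for which $\mathbf H$ has full column rank. Unless $\mathbf Q$ is a multiple of the identity, the problem lacks the rotation invariance used in [9].

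The construction is also simpler in this case, since Lemma 5a) produces a single band. The core rule acts on fewer than $K$ of the noisiest eigendirections of the normalized model. It depends on all remaining directions through at most one number, their total measured energy.

## VI. Discussion

For Gaussian noise and convex parameter sets, the equivalence between MPS and minimax MSE estimation holds among all estimators. For ellipsoids, its quantitative form (7) turns an approximation of the minimax error into an approximation of the optimal radius. Under the conditions of Theorem 2, both can be approached to any fixed accuracy, and the nonlinear design problem has a size independent of $m$.

The result has three limitations. First, it requires Gaussian noise, whereas the linear estimators of [1] need only the noise covariance. Second, the dependence on $\delta$ is very large, especially in Theorem 2b). We have not optimized it, and the theorem should be read as a statement about computational complexity rather than as a practical design procedure. Third, when $\mathbf T$ and $\mathbf Q$ do not commute, our cost bound depends on the constant $\tau$ in (12). The prior (25), which makes one energy statistic sufficient for a diffuse part, relies on bands of nearly equal weight having independent noise. We do not know whether the dependence on $\tau$ can be removed.
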